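# Weak Features Hide Strong Ones in Multi-Task Learning: A Planted Clique Barrier for Task-Specific Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward backward greedy selection recovers the features shared by $m$ regression tasks when the sparse eigenvalues are bounded and every nonzero row of the parameter matrix is strong. We ask how strong a row must be to be found when $k$ other rows may be weak. Suppose each task has $n$ samples, $d$ features, Gaussian noise of known variance $\sigma^2$, and bounded sparse eigenvalues at a level $s$ that is at least a large multiple of the sparsity. We give a polynomial-time method for which a squared row norm of order
$$\frac{\sigma^2}{n}\Big(1+\frac{k^2}{s}\Big)\big(\sqrt{m\log d}+\log d\big)$$
suffices. Our main result is that, under the bipartite planted clique hypothesis, no polynomial-time method improves on this by more than a constant factor. The lower bound requires $n\gtrsim s\log d$, $nm\le k^{2-\varepsilon}$ and $d^{\varepsilon}\le k\le d^{1/20}$. It holds for nearly isometric designs and for a strong feature that has the same coefficient in every task. For such a feature the term $\sqrt{m\log d}$ disappears if the tasks share one design, or if running time is unrestricted.

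## 1 INTRODUCTION

A common assumption in multi-task learning is that the tasks depend on the same few features, so that the parameter matrix $\mathbf\Theta^*\in\mathbb R^{d\times m}$ has few nonzero rows. Convex methods for this model are well understood (Lounici et al., 2011; Obozinski et al., 2011), but their selection guarantees rely on incoherence conditions. Building on Zhang (2009) and Liu et al. (2014), Tian et al. (2016) proposed a forward backward greedy algorithm, MultiFoBa, which needs only bounded sparse eigenvalues and allows each task its own design.

In detail, call a nonzero row weak if its norm is below a constant multiple of $\sigma\sqrt{(m+\log d)/n}$. MultiFoBa recovers the support when there are no weak rows, and misses at most $2k$ rows when there are $k$ of them. However, this does not say which rows are missed. One would like to improve the guarantee so that every strong row is selected, whatever happens to the weak ones.

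Related questions have been studied through debiasing. For one task, small coefficients bias the estimate of a large one (Zhang and Zhang, 2014; Javanmard and Montanari, 2014), and this cannot be avoided in general (Cai and Guo, 2017). Chen et al. (2026) give further limits on sup-norm recovery. The closest work with many tasks is Collier and Dalalyan (2017), who estimate the sum of $k$ nonzero $m$-dimensional means in a Gaussian sequence model. Up to logarithms, group thresholding has risk $km+k^2\sqrt m$ there, while subset search has risk $km+k^2$. They leave open whether an efficient method can close that gap. Known hardness results for sparse prediction (Zhang et al., 2014) use ill-conditioned designs.

In this paper we determine, under a planted clique hypothesis and in the regime (3.2) below, how far the guarantee of Tian et al. can be improved in polynomial time. Table 1 summarizes the answer. The main contribution is the lower bound in the bottom right entry. It shows that differences among the designs are themselves a source of computational hardness, even when every design is almost perfectly conditioned.

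**Table 1:** Squared norm, in units of $\sigma^2k^2/(ns)$ and up to constants, at which a feature with the same coefficient in all tasks can be found. The regime is (3.2), with $s$ at least a large multiple of $k$. Necessity assumes the bipartite planted clique hypothesis.

| | Unrestricted time | Polynomial time |
|---|---|---|
| Shared design | $\log d$ suffices | $\log d$ suffices |
| Task-specific designs | $\log d$ suffices | $\sqrt{m\log d}+\log d$ is necessary and sufficient |

Section 2 describes the model and our method, and Section 3 states the upper and lower bounds. Section 4 shows that MultiFoBa itself does not attain our upper bound. Section 5 concludes.

**Notation** We write $L=\log d$ and $\psi=\sqrt{mL}+L$. The $j$-th row of $\mathbf\Theta$ is $\mathbf\Theta_{j*}$, and $\mathbf\Theta_M$ consists of the rows in $M$. The set of nonzero rows of $\mathbf\Theta^*$ is $F^*$. The $j$-th column of $\mathbf X^{(i)}$ is $\mathbf x_j^{(i)}$, and $\mathbf P_S^{(i)}$ is the projection onto the columns in $S$.

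## 2 THE PROPOSED METHOD

We first state the selection problem, and then give an algorithm for it.

### 2.1 THE MODEL AND SELECTION PROBLEM

We observe designs $\mathbf X^{(i)}\in\mathbb R^{n\times d}$ and responses
$$\mathbf y^{(i)}=\mathbf X^{(i)}\boldsymbol\theta_i^*+\boldsymbol\xi^{(i)},\qquad i=1,\dots,m.$$
Here $\boldsymbol\theta_i^*$ is the $i$-th column of $\mathbf\Theta^*$, and the noise entries are independent $N(0,\sigma^2)$ with $\sigma$ known.

**Assumption 2.1** (Sparse Eigenvalues). For known $s\le d$ and $0<\rho_-\le\rho_+$, every task $i$ and every $s$-sparse $\mathbf u$ satisfy
$$\rho_-\|\mathbf u\|_2^2\le \|\mathbf X^{(i)}\mathbf u\|_2^2/n\le\rho_+\|\mathbf u\|_2^2 .$$
We put $\kappa=\rho_+/\rho_-$.

From now on a row is *strong* if its norm is at least $\tau$. For $s^*\ge1$ and $0\le k\le s^*$, let $\mathcal P(k,\tau)$ be the set of matrices with at most $s^*$ nonzero rows, of which at most $k$ are not strong. An output $\widehat F$ *isolates the strong rows* if
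$$\{j:\|\mathbf\Theta^*_{j*}\|_2\ge\tau\}\subseteq\widehat F\subseteq F^*.$$
For $k=0$ this is exact support recovery.

Polynomial time means expected time polynomial in $n,m,d$ and $\log(2+\sum_i\|\mathbf y^{(i)}\|_2/\sigma)$. As is customary in average-case reductions, real arithmetic and sampling or evaluating a Gaussian density have unit cost.

### 2.2 THE PROPOSED ALGORITHM

Divide the designs by $\sqrt n$ and the responses by $\sigma$. Then mix the response array with two fresh standard Gaussian arrays, using a $3\times3$ orthogonal matrix whose first column is $\mathbf 1/\sqrt3$. This randomization (see Rasines and Young, 2023) gives three independent data sets $\mathbf Y_1,\mathbf Y_2,\mathbf Y_3$ with unit noise. Their parameter is $\mathbf\Theta=\sqrt{n/3}\,\mathbf\Theta^*/\sigma$, and the strength level becomes $\bar\tau=\sqrt{n/3}\,\tau/\sigma$. This subsection and Appendix B use these units.

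The first stage is a forward backward search on $\mathbf Y_1$. Define
$$R(S)=\sum_i\|(\mathbf I-\mathbf P_S^{(i)})\mathbf y^{(i)}\|_2^2+m|S|,\qquad \Delta_j(S)=R(S\setminus\{j\})-R(S\cup\{j\}).$$
The term $m|S|$ removes the average gain that a feature obtains by fitting noise.

**Algorithm 1** Centered Forward Backward Selection

1. **Require:** $\lambda\ge1$. **Initialize:** $S=\emptyset$.
2. While some $j\in S$ has $\Delta_j(S)\le\lambda/2$, remove one such $j$.
3. Let $G=\max_{j\notin S}\Delta_j(S)$. If $G\le\lambda$, **output** $S$.
4. Add a maximizer to $S$.
5. If some $j\in S$ now has $\Delta_j(S)\le G/2$, remove one such $j$.
6. If $|S|>s/4$, **output** $\emptyset$. Otherwise go to line 2.

The second stage tests every feature $j$, whether or not it was selected. Put $S_j=S\cup\{j\}$. In each task, let $\mathbf v_j^{(i)}$ be the shortest vector $\mathbf v$ satisfying
$$\langle\mathbf v,\mathbf x_l^{(i)}\rangle=1\{l=j\}\ \ (l\in S_j),\qquad |\langle\mathbf v,\mathbf x_l^{(i)}\rangle|\le\sqrt{3\kappa/s}\ \ (l\notin S_j).\tag{2.1}$$
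This is a convex quadratic program, similar to that of Javanmard and Montanari (2014).

For a linear statistic $\mathbf z=\mathbf B\mathbf y$ of the stacked responses, write $U(\mathbf z)=\|\mathbf z\|_2^2-\|\mathbf B\|_F^2$. We compute $\mathbf z_j=(\langle\mathbf v_j^{(i)},\mathbf y^{(i)}\rangle)_{i\le m}$ on $\mathbf Y_3$ and output
$$\widehat F=\{j:U(\mathbf z_j)\ge\bar\tau^2/16\}.\tag{2.2}$$
The method does not need to know $k$. The data set $\mathbf Y_2$ is reserved for Theorem 3.7.

## 3 MAIN THEORETICAL RESULTS

We give the guarantee for (2.2) and then the matching lower bound. The proofs are deferred to the appendices.

**Theorem 3.1.** Under Assumption 2.1 there are constants $C,C'$, depending only on $\rho_\pm$, with the following property. Suppose that $s\ge Cs^*$, $\lambda=C'\psi$ and
$$\tau^2\ge C\,\frac{\sigma^2}{n}\Big(1+\frac{k^2}{s}\Big)\psi .\tag{3.1}$$
Then for every $\mathbf\Theta^*\in\mathcal P(k,\tau)$, the set (2.2) isolates the strong rows with probability at least $1-1/d$. It is computed in polynomial time.

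The lower bound uses one of two hypotheses. Say that a test *succeeds* if the sum of its two error probabilities is at most $1/2$ along an infinite sequence of growing sizes.

**Assumption 3.2** (Planted Clique). For every fixed $\alpha>0$, no randomized polynomial-time test succeeds at the following problem.

- **(PC)** Distinguish $G(N,1/2)$ from the same graph with a uniformly placed clique of a given size at most $N^{1/2-\alpha}$.
- **(BPC)** Distinguish an $N_1\times N_2$ matrix of fair bits from the same matrix with a uniformly placed $w_1\times w_2$ submatrix set to one. Here $N_1$ and $N_2$ are polynomially related, and $w_a\le N_a^{1/2-\alpha}$ for $a=1,2$.

For BPC see Brennan and Bresler (2020, Conjecture 2.3).

**Definition 3.3** (Common Row Instances). For $\delta\in(0,1)$, the class $\mathcal H(\tau)$ consists of the designs and parameters such that:

1. Assumption 2.1 holds with $\rho_-=1-\delta$ and $\rho_+=1$.
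2. One row of $\mathbf\Theta^*$, the *common row*, has equal entries and norm at least $\tau$.
3. At most $k$ other rows are nonzero, and each has squared norm at most $\sigma^2\psi/n$.

A rule *finds the common row* if, on each instance, it outputs at most $d^{1/4}$ features and includes that row with probability at least $2/3$.

**Theorem 3.4.** Fix $\delta\in(0,1)$ and $\varepsilon\in(0,1/20)$. There are $c,C>0$, depending only on $\delta$, such that the following holds along any sequence with $d\to\infty$ and
$$d^{\varepsilon}\le k\le d^{1/20},\qquad k<s,\qquad n\ge Cs\log d,\qquad nm\le k^{2-\varepsilon}.\tag{3.2}$$

(a) Under BPC, no polynomial-time rule finds the common row on $\mathcal H(\tau)$ when
$$\tau^2=c\,\frac{\sigma^2}{n}\,\frac{k^2}{s}\,\psi .$$

(b) Under PC, the same holds with $c$ replaced by $k^{-\alpha}$, for any fixed $\alpha\in(0,\varepsilon)$.

**Remark 3.5.** The parameters in $\mathcal H(\tau)$ lie in $\mathcal P(k,\tau)$ with $s^*=k+1$, and (3.2) implies $k^2/s\ge1$. So when $s$ is at least a large multiple of $k$, part (a) matches (3.1) up to a constant, including the logarithms. One example is $s\asymp k$, $n\asymp k\log d$ and any $m\le k^{1-2\varepsilon}$. Such instances meet the design conditions of Tian et al. (2016). The upper bound makes no false selections, whereas the lower bound permits up to $d^{1/4}$.

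**Remark 3.6.** The hard instance has two kinds of weak features.

- *Carriers* are correlated with the response, with a sign that changes from task to task. The unknown signs let them escape notice up to squared norm of order $\sigma^2\psi/n$.
- *Relays* are uncorrelated with the response. Their coefficients are nonzero only because they cancel a latent factor that they share with the carriers, and these coefficients are the same in every task.

The strong coefficient is proportional to the sum of the relay coefficients, and the latent factor encodes the clique.

The step from a clique to a latent factor follows Ma and Wu (2015) and Brennan et al. (2018). Hidden correlations appear in the single-task lower bounds of Cai and Guo (2017) and, in computational form, Xie and Huang (2026). The new step handles the fact that a reduction does not know the clique. It correlates *every* candidate carrier with the response, under secret task-specific signs. We show that outside the clique this leaves a vanishing statistical trace, so the result is close in total variation to a row-sparse Gaussian linear model.

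### 3.1 THE ROLES OF COMPUTATION AND OF THE DESIGN

Theorem 3.4 needs both the time limit and the freedom to vary the design.

**Theorem 3.7.** Under Assumption 2.1 there is $C$, depending only on $\rho_\pm$, with the following property. If $s\ge Cs^*$ and
$$\tau^2\ge C\,\frac{\sigma^2}{n}\Big[\psi+\frac ks\big(\sqrt{mkL}+kL\big)\Big],$$
then a rule that knows $k$ and searches over $d^{O(k)}$ sets isolates the strong rows of every $\mathbf\Theta^*\in\mathcal P(k,\tau)$ with probability at least $1-1/d$.

**Corollary 3.8.** Assume (3.2). For a constant $C$ depending only on $\delta$, suppose that $s\ge Ck$ and $\tau^2\ge C\sigma^2k^2L/(ns)$. Then:

(a) A rule with unrestricted running time finds the common row on $\mathcal H(\tau)$.

(b) A polynomial-time rule finds it on those instances with $\mathbf X^{(1)}=\dots=\mathbf X^{(m)}$.

**Remark 3.9.** The common coefficient has size $\tau/\sqrt m$ at the threshold. For $m\ge\log d$ within (3.2), the size that suffices therefore falls as $m^{-1/2}$ with a shared design or unrestricted time. With task-specific designs and polynomial time, it falls only as $m^{-1/4}$ under BPC.

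## 4 AN EXAMPLE FOR MULTIFOBA

MultiFoBa adds the feature whose row of the loss gradient is largest, refits, and may then delete features. It stops when every gradient row has norm below $\epsilon$. No choice of $\epsilon$ gives it the guarantee of Theorem 3.1.

**Proposition 4.1.** Fix $\delta\in(0,1)$, and let $n=d\to\infty$ and $1\le k\le d^{1/4}$. There are a shared design, with all eigenvalues of $\mathbf X^\top\mathbf X/n$ in $[1-\delta,1]$, and a parameter whose nonzero rows are

- $k$ rows of norm at most $\sigma(\sqrt m+\sqrt L)/\sqrt n$, and
- one row of squared norm at least $c\,\delta^4k\,\sigma^2(m+L)/n$, with $c>0$ absolute,

such that the following holds with probability $1-o(1)$. For every $\epsilon$, the output of MultiFoBa either omits the latter row or contains at least $\sqrt d/2$ zero rows.

On this design we may take $s=d$, so Theorem 3.1 requires only $\tau^2\gtrsim\sigma^2\psi/n$.

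## 5 CONCLUSIONS AND FUTURE WORK

We extended the selection guarantee of Tian et al. (2016), for the square loss with Gaussian noise, to individual strong rows in the presence of weak ones. Under BPC and in the regime (3.2), the signal strength that we require is optimal for polynomial-time methods.

Our reduction does not cover $nm\ge k^2$. It also depends on task-specific designs, so it does not settle the sequence-model question of Collier and Dalalyan (2017). Both directions are left for future work.

## A PROOF OF THEOREM 3.4

By scaling, take $\sigma=1$. Suppose that a polynomial-time rule finds the common row. Stop it after twenty times its expected time bound, and discard any output with more than $d^{1/4}$ features. The resulting rule is defined on all inputs and succeeds on $\mathcal H(\tau)$ with probability at least $0.6$. We turn it into a test. Throughout, $d$ is large.

### A.1 THE INPUT

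The input is a binary matrix with $D_1$ rows and two groups of $D$ columns. Under the null its entries are fair bits. Under the alternative, the entries in $I\times(S_1\cup S_2)$ are set to one, where $S_1$ and $S_2$ lie in the first and second group. Write $w=|I|$, $k_1=|S_1|$ and $k_2=|S_2|$.

- For part (a), use BPC with $D_1=\lceil k^{2-\varepsilon/2}\rceil$, $w=\lceil k^{1-\varepsilon/3}\rceil$, $D=k^3$ and $k$ planted columns. Set $\vartheta=\delta/20$.
- For part (b), use PC with clique size $k$ on $3D$ vertices, where $D=D_1=\lceil k^{2+\alpha/5}\rceil$. One third of the vertices index the rows and the rest index the columns, so $w=k-k_1-k_2$. Set $\vartheta=k^{-2\alpha/5}$.

Both inputs fall under Assumption 3.2. Call $(k_1,k_2)$ *admissible* if $k_1,k_2\ge k/4$ and $k_1+k_2\le k$, and in part (b) also $w\ge k/4$. By Chebyshev's inequality the true pair is admissible with probability $1-o(1)$.

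The test runs the construction below once for each admissible pair, hence at most $k^2$ times. For a given pair define
$$h^2=\frac{\vartheta}{k},\qquad \gamma^2=\frac{h^2D_1}{w},\qquad \zeta=\frac{h^2k_2}{1+h^2(k_1+k_2)},$$
$$\nu=\max\Big\{\frac{L}{20m},\sqrt{\frac{L}{10m}}\Big\},\qquad \eta^2=\frac{\nu}{4n},\qquad v=\frac1{1-\eta^2k_2(1-\zeta)} .$$
In both parts $\gamma\le k^{-\Omega(1)}$, $nm=o(D_1)$, $D\le d^{3/20}$ and $\vartheta/8\le\zeta\le1$. Since $\nu\le L$ and $n\ge CkL$, for $C$ large we have
$$k\eta^2\le\frac{\delta}{40},\qquad 1\le v\le2,\qquad \frac{\psi}{160n}\le m\eta^2\le\frac{\psi}{4n}.\tag{A.1}$$

**Lemma A.1.** A polynomial-time map sends the input to an $nm\times2D$ matrix $\mathbf A$ with the following properties. Under the null, $\mathbf A$ is standard Gaussian. Under the alternative with the correct pair, given $I,S_1,S_2$, its law is within total variation $o(1)$ of that of
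$$\mathbf Z+h\,\mathbf g\,\mathbf 1_{S_1\cup S_2}^\top,\tag{A.2}$$
where $\mathbf Z$ and $\mathbf g\in\mathbb R^{nm}$ are independent and standard Gaussian.

*Proof.* Let $\phi$ be the $N(0,1)$ density. Let $f_1$ be the $N(\gamma,1)$ density conditioned on $x\le\gamma+1/(2\gamma)$. Then $f_1/\phi\le(1+o(1))e^{1/2}<2$, so $f_0=2\phi-f_1$ is a density. Both can be sampled by rejection from $\phi$.

Replace each bit $b$ by a draw from $f_b$. A fair bit becomes exactly $N(0,1)$. A planted bit becomes $N(\gamma,1)$ up to total variation $e^{-1/(8\gamma^2)}$, and these errors sum to $o(1)$.

Multiply on the left by a Haar orthogonal matrix and keep the first $nm$ rows. The noise remains standard Gaussian and is independent of the rotation. The mean becomes $h\,\mathbf g'\mathbf 1_{S_1\cup S_2}^\top$, where $\mathbf g'$ consists of $nm$ coordinates of a uniform point on the sphere of radius $\sqrt{D_1}$ in $\mathbb R^{D_1}$. By Diaconis and Freedman (1987), $\mathbf g'$ is within total variation $2(nm+3)/(D_1-nm-3)=o(1)$ of a standard Gaussian vector. ∎

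### A.2 THE REGRESSION INSTANCE

Let $K=\lfloor d^{1/4}\rfloor$. Form $\lfloor\sqrt d\rfloor$ disjoint blocks of features. Block $b$ has one *target* $o_b$, a set $\mathcal R_b$ of $D$ *relays*, and $D$ *buckets* of $K$ carriers each. The blocks fit because $1+D+DK\le\sqrt d$.

Split the rows of $\mathbf A$ into $m$ groups of $n$, and let $\mathbf a_r^{(i)}$ be the part of column $r$ in group $i$. Then proceed as follows.

1. Draw independent $\mathbf y^{(i)}\sim N(0,v\mathbf I_n)$. Abandon the run if some $\|\mathbf y^{(i)}\|_2^2>4n$. This has probability at most $me^{-\Omega(n)}=o(1)$.
2. Choose a block $J$ uniformly. In task $i$, give its relays the columns $\mathbf a_r^{(i)}$ of the first group.
3. For each column $r$ of the second group, choose a uniform carrier in the $r$-th bucket of block $J$, and independent uniform signs $V_{r1},\dots,V_{rm}$. In task $i$, give that carrier the column $V_{ri}(\mathbf a_r^{(i)}+\eta\,\mathbf y^{(i)})$.
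4. Fill every other column with independent standard Gaussians. Call the resulting designs $\widetilde{\mathbf X}^{(i)}$.
5. Put $\mathbf X^{(i)}=\widetilde{\mathbf X}^{(i)}\mathbf W/(1+\delta/4)$, where
$$\mathbf W=\mathbf I+a\sum_b\mathbf e_{o_b}\mathbf 1_{\mathcal R_b}^\top,\qquad a=\frac{\delta}{20\sqrt s}.$$

Apply the rule to $(\mathbf X^{(i)},\mathbf y^{(i)})_{i\le m}$. The test declares "planted" if $o_J\in\widehat F$ in at least one run.

**Lemma A.2.** Suppose that $\mathbf A$ is standard Gaussian or has the law (A.2). Condition on $J$, on the planted sets, and on responses that pass step 1. The buckets of block $J$ whose column $r$ is not planted are independent of all other columns of $\widetilde{\mathbf X}$, and of the positions and signs of the planted carriers. Their joint law has $\chi^2$-divergence $o(1)$ from the standard Gaussian law.

*Proof.* These buckets use disjoint columns of Gaussian noise and their own signs and positions. This gives the independence, including independence from one another.

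After averaging over its signs, the chosen carrier has the law
$$\bigotimes_{i=1}^m\Big[\tfrac12N(\eta\mathbf y^{(i)},\mathbf I)+\tfrac12N(-\eta\mathbf y^{(i)},\mathbf I)\Big].$$
Let $\Lambda$ be its likelihood ratio against the standard Gaussian law. Under the latter,
$$\mathbb E\Lambda^2=\prod_i\cosh\big(\eta^2\|\mathbf y^{(i)}\|_2^2\big)\le\exp\big(m\min\{\nu,\nu^2/2\}\big)\le d^{1/20}.$$
The likelihood ratio of a bucket is the average of $K$ independent copies of $\Lambda$. Its second moment is therefore at most $1+d^{1/20}/K$. Over at most $D$ buckets,
$$1+\chi^2\le\exp(Dd^{1/20}/K)\le\exp(2d^{-1/20}).\qquad∎$$

### A.3 THE NULL CASE

Fix a run and responses that pass step 1. Let $p_b$ be the probability that $o_b\in\widehat F$ when $\widetilde{\mathbf X}$ is entirely standard Gaussian. Since $|\widehat F|\le d^{1/4}$, we have $\sum_bp_b\le d^{1/4}$.

By Lemma A.2 and Cauchy–Schwarz, $\mathbb P(o_J\in\widehat F\mid J=b)\le\sqrt{2p_b}$. Averaging over $b$ and using concavity gives at most $2d^{-1/8}$. There are at most $k^2\le d^{1/10}$ runs, so the test errs with probability $o(1)$.

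### A.4 THE PLANTED CASE

Consider the run with the correct pair. Condition on $J$, on the planted sets, and on the positions and signs of the planted carriers. Let $\mathbf p\in\mathbb R^d$ be the indicator of the planted relays. Let $\mathbf q_i\in\mathbb R^d$ have the signs $V_{ri}$ at the planted carriers and zeros elsewhere. These vectors have disjoint supports, with $\|\mathbf p\|_2^2=k_1$ and $\|\mathbf q_i\|_2^2=k_2$.

By Lemmas A.1 and A.2, at a cost of $o(1)$ in total variation, we may assume that all $nm$ samples are independent and that a sample of task $i$ has the form
$$\widetilde{\mathbf x}=\mathbf z+hg\,(\mathbf p+\mathbf q_i)+\eta y\,\mathbf q_i.\tag{A.3}$$
Here $\mathbf z\sim N(0,\mathbf I_d)$, $g\sim N(0,1)$ and $y\sim N(0,v)$ are independent.

**The conditional law of the response.** Given $y$, the covariance of $\widetilde{\mathbf x}$ is $\mathbf\Sigma_i=\mathbf I+h^2(\mathbf p+\mathbf q_i)(\mathbf p+\mathbf q_i)^\top$. The Sherman–Morrison formula gives
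$$\mathbf\Sigma_i^{-1}\mathbf q_i=(1-\zeta)\mathbf q_i-\zeta\mathbf p .$$
So $y$ given $\widetilde{\mathbf x}$ is Gaussian with precision $1/v+\eta^2k_2(1-\zeta)=1$ and mean $\eta\langle\mathbf\Sigma_i^{-1}\mathbf q_i,\widetilde{\mathbf x}\rangle$.

We have $\mathbf W^{-1}=\mathbf I-a\sum_b\mathbf e_{o_b}\mathbf 1_{\mathcal R_b}^\top$. Hence, given the designs, the responses follow the model of Section 2.1 exactly, with $\sigma=1$ and
$$\boldsymbol\theta_i^*=(1+\delta/4)\,\eta\,\big[(1-\zeta)\mathbf q_i-\zeta\mathbf p+a\zeta k_1\mathbf e_{o_J}\big].$$
Row $o_J$ has equal entries. By (A.1),
$$\|\mathbf\Theta^*_{o_J*}\|_2^2\ge m\eta^2a^2\zeta^2k_1^2\ge c_0\,\delta^2\vartheta^2\,\frac{k^2}{s}\,\frac{\psi}{n}$$
for an absolute $c_0>0$. This is at least $\tau^2$ in part (a) with $c=c_0\delta^4/400$. It is at least $\tau^2$ in part (b) because $\vartheta^2=k^{-4\alpha/5}$. There are at most $k_1+k_2\le k$ other nonzero rows, each of squared norm at most $2m\eta^2\le\psi/n$.

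**The sparse eigenvalues.** By (A.3) and (A.1), the rows of $\widetilde{\mathbf X}^{(i)}$ are independent $N(0,\mathbf\Gamma_i)$, where
$$\mathbf I\preceq\mathbf\Gamma_i\preceq(1+\vartheta+2k\eta^2)\mathbf I\preceq(1+\delta/10)\mathbf I .$$
For $s$-sparse $\mathbf u$, Cauchy–Schwarz within each block gives $\|\mathbf W\mathbf u-\mathbf u\|_2\le a\sqrt s\|\mathbf u\|_2=(\delta/20)\|\mathbf u\|_2$.

The singular values of an $n\times s$ standard Gaussian matrix lie within $\sqrt s+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t^2=8sL$ and a union bound over the at most $md^s\le d^{s+1}$ pairs of a task and a support. For $C$ large, with probability $1-o(1)$, all tasks and all nonzero $s$-sparse $\mathbf u$ satisfy
$$\frac{\|\widetilde{\mathbf X}^{(i)}\mathbf W\mathbf u\|_2}{\sqrt n\,\|\mathbf\Gamma_i^{1/2}\mathbf W\mathbf u\|_2}\in\Big[1-\frac{\delta}{20},1+\frac\delta{20}\Big].$$
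The three distortions, each within $1\pm\delta/20$, multiply to a factor within $1\pm\delta/4$. After the division in step 5, Assumption 2.1 holds with $\rho_-=1-\delta$ and $\rho_+=1$.

This event depends only on the designs, and on it the instance lies in $\mathcal H(\tau)$. So $o_J\in\widehat F$ with probability at least $0.6-o(1)$. The two errors of the test sum to at most $0.4+o(1)$, which contradicts the relevant hypothesis. ∎

## B PROOFS OF THE UPPER BOUNDS

We use the units of Section 2.2. Constants depend only on $\rho_\pm$. We may assume $d\ge s\ge 24s^*$.

**Lemma B.1.** Let $\mathbf z=\mathbf B\mathbf y$, where $\mathbf B$ is fixed, has rank at most $r$, and has squared operator norm at most $q$. With probability at least $1-4e^{-x}$,
$$\big|U(\mathbf z)-\|\mathbb E\mathbf z\|_2^2\big|\le\tfrac12\|\mathbb E\mathbf z\|_2^2+6q(\sqrt{rx}+x).$$

*Proof.* The difference equals $(\|\mathbf B\boldsymbol\xi\|_2^2-\|\mathbf B\|_F^2)+2\langle\mathbb E\mathbf z,\mathbf B\boldsymbol\xi\rangle$. The first term is at most $2q(\sqrt{rx}+x)$ in absolute value, except with probability $2e^{-x}$ (Laurent and Massart, 2000, Lemma 1). The second term is Gaussian. Except with probability $2e^{-x}$, its absolute value is at most $2\sqrt{2qx}\,\|\mathbb E\mathbf z\|_2\le\frac12\|\mathbb E\mathbf z\|_2^2+4qx$. ∎

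**Lemma B.2.** There is a constant $A\ge1$ such that the following holds with probability at least $1-1/(3d)$. For every $S$ with $|S|\le s/2$, writing $M=F^*\setminus S$, $E=S\setminus F^*$ and $e=|M|+|E|$,
$$\|\mathbf\Theta_M\|_F^2\le A\sum_{j\in M}\Delta_j(S)+Ae\psi,\qquad \sum_{j\in E}\Delta_j(S)\le A\|\mathbf\Theta_M\|_F^2+Ae\psi .\tag{B.1}$$

*Proof.* Let $\mathbf u_j^{(i)}$ be the unit vector along $(\mathbf I-\mathbf P^{(i)}_{S\setminus\{j\}})\mathbf x_j^{(i)}$. Then $\Delta_j(S)=\sum_i\langle\mathbf u_j^{(i)},\mathbf y^{(i)}\rangle^2-m$. So each sum in (B.1) equals $U(\mathbf B\mathbf y)$ for a block diagonal $\mathbf B$ of rank at most $me$. We bound one block and drop the task index.

For the sum over $M$, the matrix $\mathbf H=\mathbf X_M^\top(\mathbf I-\mathbf P_S)\mathbf X_M$ is a Schur complement of the Gram matrix on $S\cup M$. Its eigenvalues and diagonal entries therefore lie in $[\rho_-,\rho_+]$. Thus $\|\mathbf B\|_{\rm op}^2\le\kappa$ and
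$$\|\mathbf B\mathbf X\boldsymbol\theta\|_2^2\ge\|\mathbf H\boldsymbol\theta_M\|_2^2/\rho_+\ge\rho_-^2\|\boldsymbol\theta_M\|_2^2/\rho_+ .$$

For the sum over $E$, the vectors $\mathbf u_j$ are normalized columns of $\mathbf X_S(\mathbf X_S^\top\mathbf X_S)^{-1}$. The Gram matrix of these columns is $(\mathbf X_S^\top\mathbf X_S)^{-1}$, so again $\|\mathbf B\|_{\rm op}^2\le\kappa$. Each $\mathbf u_j$ with $j\in E$ is orthogonal to the columns in $S\cap F^*$. Hence $\|\mathbf B\mathbf X\boldsymbol\theta\|_2^2\le\kappa\rho_+\|\boldsymbol\theta_M\|_2^2$.

Apply Lemma B.1 with $x=5eL$, so that its last term is at most $30\kappa e\psi$. At most $d^e$ sets have a given value of $e$, and the case $e=0$ is trivial. The failure probability is at most $\sum_{e\ge1}8d^{-4e}\le1/(3d)$. ∎

**Lemma B.3.** Let $\lambda=8A^2\psi$, $s\ge24A^2s^*$ and $\bar\tau^2\ge4A\lambda$. On the event of Lemma B.2, the output $S$ of Algorithm 1 and the set $M=F^*\setminus S$ satisfy
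$$|S|\le s/4,\qquad |M|\le2k,\qquad\|\mathbf\Theta_M\|_F^2\le4Ak\lambda .$$
For any responses, the algorithm makes $O(\kappa sm\log(2+\|\mathbf Y_1\|_F))$ passes.

*Proof.* Suppose that $S\subseteq S'$, $|S'|\le s/2$ and $G\ge\lambda$. Suppose also that $\Delta_j(S)\le G$ for $j\notin S$, and $\Delta_j(S')\ge G/2$ for $j\in S'$. Put $M=F^*\setminus S$, $E'=S'\setminus F^*$ and $e=|M|+|E'|$. Apply the first inequality of (B.1) to $S$ and the second to $S'$:
$$\|\mathbf\Theta_M\|_F^2\le A|M|G+Ae\psi,$$
$$|E'|G/2\le A^2|M|G+2A^2e\psi\le A^2|M|G+eG/4 .$$
It follows that
$$|E'|\le5A^2|M|,\qquad\|\mathbf\Theta_M\|_F^2\le2A|M|G.\tag{B.2}$$

The set grows in a pass only if line 5 removes nothing. In that case (B.2) applies to the sets before and after line 4, and the new set has size at most $6A^2s^*\le s/4$. So the algorithm never stops at line 6.

When it stops at line 3, (B.2) applies with $S'=S$ and $G=\lambda$. Since $\bar\tau^2\ge4A\lambda$, at most half of the rows in $M$ are strong. Hence $|M|\le2k$, and the bound on $\|\mathbf\Theta_M\|_F^2$ follows.

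For the running time, let $\Phi(S)$ be the excess of $R(S)+\frac34\lambda|S|$ over its minimum among sets of size at most $s/4$. Initially $\Phi\le\|\mathbf Y_1\|_F^2$. Line 2 does not increase $\Phi$, and lines 4–5 decrease it by at least $G/4$.

By the Schur complement bound, adding a set $T$ with $|T|\le s/4$ lowers the residual sum of squares by at most $\kappa\sum_{j\in T\setminus S}(\Delta_j(S)+m)$. So at line 3, if $G>\lambda$,
$$\Phi\le\tfrac s4\big[\kappa(G+m)+m+\lambda\big]\le\kappa smG .$$
Every pass but the last therefore starts with $\Phi\ge\lambda/4$ and multiplies $\Phi$ by at most $1-1/(4\kappa sm)$. ∎

**Lemma B.4.** If $|S_j|\le s/2$, then (2.1) has a solution with $\|\mathbf v\|_2^2\le1/\rho_-$.

*Proof.* Given $\mathbf u\in\mathbb R^d$, split the complement of $S_j$ into groups $T_1,T_2,\dots$ of size $\lfloor s/2\rfloor\ge s/3$, in decreasing order of $|u_l|$. The last group may be smaller. Then $\sum_{t\ge2}\|\mathbf u_{T_t}\|_2\le\sqrt{3/s}\,\|\mathbf u_{S_j^c}\|_1$, and so
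$$|u_j|\le\rho_-^{-1/2}\|\mathbf X\mathbf u_{S_j\cup T_1}\|_2\le\rho_-^{-1/2}\|\mathbf X\mathbf u\|_2+\sqrt{3\kappa/s}\,\|\mathbf u_{S_j^c}\|_1 .$$
The right side is the support function of the compact convex set
$$\{\mathbf X^\top\mathbf v+\mathbf w:\ \|\mathbf v\|_2\le\rho_-^{-1/2},\ \mathbf w_{S_j}=0,\ \|\mathbf w\|_\infty\le\sqrt{3\kappa/s}\}.$$
Hence $\mathbf e_j$ belongs to this set, which is the claim. ∎

**Proof of Theorem 3.1.** Condition on $\mathbf Y_1$ in the event of Lemma B.2. By (2.1), $\mathbb E\mathbf z_j=\mathbf\Theta_{j*}+\mathbf b_j$, where the $i$-th entry of $\mathbf b_j$ is $\sum_{l\in M\setminus\{j\}}\langle\mathbf v_j^{(i)},\mathbf x_l^{(i)}\rangle\Theta_{li}$. By Cauchy–Schwarz and Lemma B.3,
$$\|\mathbf b_j\|_2^2\le\frac{3\kappa}{s}|M|\,\|\mathbf\Theta_M\|_F^2\le\frac{24\kappa Ak^2\lambda}{s}\le\frac{\bar\tau^2}{100},$$
provided that $C$ in (3.1) is large.

Apply Lemma B.1 to every $\mathbf z_j$, with $q=1/\rho_-$, $r=m$ and $x=4L$. Its last term is $O(\psi)$, hence at most $\bar\tau^2/32$. The total failure probability of this step is at most $4d^{-3}\le1/(3d)$. Then
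$$\mathbf\Theta_{j*}=0\ \Rightarrow\ U(\mathbf z_j)\le\Big(\frac{3}{200}+\frac1{32}\Big)\bar\tau^2<\frac{\bar\tau^2}{16},$$
$$\|\mathbf\Theta_{j*}\|_2\ge\bar\tau\ \Rightarrow\ U(\mathbf z_j)\ge\Big(\frac{81}{200}-\frac1{32}\Big)\bar\tau^2>\frac{\bar\tau^2}{16}.$$
The running time follows from Lemma B.3, because the second stage consists of $md$ convex quadratic programs. ∎

**Proof of Theorem 3.7.** The case $k=0$ is Theorem 3.1, so let $k\ge1$. Run Algorithm 1 and condition as above. We reduce the bias by pairwise comparisons in the manner of Lepskii (1991).

Fix $j$. For $T\subseteq S_j^c$ with $|T|\le4k$, let $\mathbf w_T^{(i)}$ be the shortest vector that is orthogonal to the columns in $S_j$ and has the same inner products as $\mathbf v_j^{(i)}$ with the columns in $T$. Since $|S_j\cup T|\le s$, we have $\|\mathbf w_T^{(i)}\|_2^2\le12\kappa k/(s\rho_-)$. Put
$$\mathbf z_{j,T}=\big(\langle\mathbf v_j^{(i)}-\mathbf w_T^{(i)},\mathbf y^{(i)}\rangle\big)_{i\le m}.$$
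Its mean is exactly $\mathbf\Theta_{j*}$ whenever $T\supseteq M\setminus\{j\}$.

There are at most $d^{8k+1}$ triples $(j,T,T')$ with $T,T'\subseteq S_j^c$ and $|T|,|T'|\le2k$. On $\mathbf Y_2$, apply Lemma B.1 to each difference $\mathbf z_{j,T}-\mathbf z_{j,T\cup T'}$, with $q=48\kappa k/(s\rho_-)$, $r=m$ and $x=12kL$. All these bounds hold with probability at least $1-1/(3d)$. Their last term is
$$\omega=6q(\sqrt{mx}+x)=O\Big(\frac ks\big(\sqrt{mkL}+kL\big)\Big).$$

Call $T$ *stable* if $|T|\le 2k$ and $U(\mathbf z_{j,T}-\mathbf z_{j,T\cup T'})\le\omega$ for every such $T'$. The set $M\setminus\{j\}$ is stable, because all its differences have mean zero. For any stable $T$, the choice $T'=M\setminus\{j\}$ gives
$$\|\mathbb E\mathbf z_{j,T}-\mathbf\Theta_{j*}\|_2^2\le4\omega\le\bar\tau^2/100 .$$

The rule picks a stable $T$ for each $j$, or $T=\emptyset$ if there is none, and applies (2.2) to $\mathbf z_{j,T}$ computed on $\mathbf Y_3$. The vectors $\mathbf v_j^{(i)}-\mathbf w_T^{(i)}$ have bounded norm and are independent of $\mathbf Y_3$. So the last step of the proof of Theorem 3.1 applies, with a larger constant $q$. ∎

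**Proof of Corollary 3.8.** Take $s^*=k+1\le d^{1/4}$. By (3.2), $m\le k^2/s\le k$. Hence $\sqrt{mkL}\le kL$ and $\psi\le2mL\le2k^2L/s$. Part (a) now follows from Theorem 3.7.

For part (b), the vector $m^{-1/2}\sum_i\mathbf y^{(i)}$ is a single regression with noise variance $\sigma^2$ and parameter $\mathbf\Theta^*\mathbf 1/\sqrt m$. The common row gives an entry of magnitude at least $\tau$, and at most $k$ other entries are nonzero. Apply Theorem 3.1 with $m=1$. ∎

## C PROOF OF PROPOSITION 4.1

Divide the design by $\sqrt n$ and the responses by $\sigma$. This measures the parameter in units of $\sigma/\sqrt n$ and only rescales $\epsilon$. Index the features from $0$, and put $a=\delta/(8\sqrt k)$.

Let the design be block diagonal. On features $0,\dots,k$ it is $(1-\delta/4)(\mathbf I+a\,\mathbf e_0\mathbf 1_{\{1,\dots,k\}}^\top)$, and on the others it is the identity. The singular values of the first block lie in $[1-\delta/2,\,1-\delta/8]$, which gives the eigenvalue bounds.

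Define $Q$ by $\mathbb P(\|\mathbf g\|_2>Q)=d^{-1/2}$ for $\mathbf g\sim N(0,\mathbf I_m)$. Gaussian concentration gives $Q\le\sqrt m+\sqrt L$. Comparison with the median of $\|\mathbf g\|_2$ and with the tail of $|g_1|$ gives $Q^2\gtrsim m+L$.

Put $\mu=\delta Q/16$ and $\mathbf u=\mathbf 1/\sqrt m$. Let rows $1,\dots,k$ of the parameter equal $\mu\mathbf u^\top$, let row $0$ equal $-ak\mu\mathbf u^\top$, and let the rest be zero. Row $0$ has squared norm $\delta^2k\mu^2/64$, as required.

The signal cancels in coordinate $0$. It therefore contributes at most $\mu$ to each row of the gradient at zero in the first block. With probability at least $1-(k+1)d^{-1/2}$, all these gradient rows have norm at most $\mu+(1-\delta/8)Q<Q$. With probability $1-o(1)$, at least $\sqrt d/2$ features of the identity block have gradient norm above $Q$ at zero. Assume both events.

If $\epsilon\ge Q$, every feature that is added has gradient norm at least $Q$. By orthogonality, the gradient in the first block does not change until one of its features is added. So none is ever added, and row $0$ is omitted.

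If $\epsilon<Q$, note that an unselected feature of the identity block keeps its initial gradient. The algorithm can therefore stop only when it has selected all such features with gradient norm above $Q$, and these are zero rows. ∎
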